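# Short Proofs for the Age of Information in Multiple-Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor receives status updates through $n$ parallel servers. The servers have independent Poisson arrivals and exponential service times, and each new update preempts the one in service. Javani, Zorgui and Wang proved two main theorems on the average age of information of this network with a single source. The first is a closed form for identical servers. The second, for arbitrary positive rates, expresses the age through a system of $(n+1)!$ linear equations and solves that system by two elimination algorithms. We give short, self-contained proofs of both, including the correctness of the algorithms once a misprinted update step is corrected. We start from the known fact that the average age is the mean waiting time for the first delivery of a new update. The first theorem then follows by counting busy servers, and the second by adding up the linear equations in two ways. We also reduce networks with several sources to networks with one.

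**Index Terms:** Age of information, parallel servers, preemption, move-to-front rule.

## I. Introduction

A monitor that tracks a remote process needs recent measurements. The age of information (AoI) [2] records how old its newest measurement is. One way to lower the age is to let several servers sense the same source. Their updates can then overtake one another, which appears to complicate the analysis.

Javani, Zorgui and Wang [1] analyzed this multiple sensing problem for Poisson arrivals, exponential service and last-come-first-serve queues with preemption in service (LCFS). They describe two single-source results as main theorems: Theorem 1 for homogeneous servers and Theorem 4 for heterogeneous servers. Both proofs rest on the stochastic hybrid system (SHS) theorem of [4]. The second also uses six further lemmas, which find the stationary law of a chain on permutations and follow matrix entries through successive eliminations.

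For the same model, with all rates positive, this paper contributes the following.

- We prove [1, Theorem 1] without solving any equations. Each term of the formula is the expected time spent with a given number of busy servers before a first delivery.
- We prove [1, Theorem 4], including uniqueness and non-negativity of the solution and correctness of both algorithms (with one misprinted step corrected). One summation of the equations identifies the age, and another explains the elimination. The stationary law is not needed.
- We show that each source in a multiple-source network has the average AoI of an explicit single-source network. For homogeneous servers this gives a closed form for the quantity computed recursively in [1, Theorem 2].

The only outside tools are the ergodic theorem and elementary facts about Poisson processes and finite Markov chains.

**Related work.** The model was introduced in [3]. Ages along a line of preemptive servers are distributed as sums of exponential variables [5], and the age under parallel servers is the minimum of the individual ages [6]. For gossip networks, Yates [7] used SHS to obtain a recursion over sets of nodes. Nasser, Issa and Abou-Faycal [8] identified the age distribution with that of a shortest path, using moment generating functions. This percolation view is developed in [9], [10]. The identity between the average age and the mean time to a first fresh delivery appears in Dadlani et al. [11, Sec. III-B]. The transform of the age for one server with several sources is in [12].

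Thus Lemma 1 below is not new, and recursion (8) is of the type found in [7], [8]. We prove both directly, since that takes only a few lines here. These works offer other routes to the value of the age, but they do not treat the linear system or the algorithms of [1, Theorem 4]. We know of no earlier proof of that theorem other than the original. Our additions to it are the two summations in Lemmas 2 and 4. They exploit the classical move-to-front chain [13], in which the relative order of a subset, and the first few entries of the list, each evolve on their own.

Section II gives the model and the first-delivery lemma. Section III treats homogeneous networks and multiple sources, Section IV treats heterogeneous networks, and Section V concludes. The proofs for Section IV are in the appendix.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $A^c=[n]\setminus A$. Empty sums are $0$ and empty products are $1$. Inequalities between matrices or vectors are entrywise.

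## II. System Model and Preliminaries

There are $m$ sources and $n$ servers. Updates of Source $i$ are generated at Server $j$ by a Poisson process of rate $\lambda_j^{(i)}>0$. We put $\lambda_j=\sum_i\lambda_j^{(i)}$. Service times at Server $j$ are exponential with rate $\mu_j>0$, and all arrival processes and service times are independent. An arrival discards the update in service, whatever its source. The network is *homogeneous* if the rates do not depend on $j$, and we then drop that index.

Fix a source. Its age $\Delta(t)$ is $t$ minus the latest generation time among its updates delivered by time $t$. Its average AoI is
$$\Delta=\lim_{t\to\infty}\frac1t\int_0^t\Delta(s)\,ds .$$

As in [5], we realize the service at Server $j$ by an independent Poisson clock of rate $\mu_j$. At each tick, the update in service, if any, is delivered. An update is therefore delivered exactly when the next event at its server is a tick, whatever happened before it arrived.

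Call an update of the fixed source *fresh* if it is generated after time $0$, and let $\tau$ be the time of the first fresh delivery. We run all the Poisson processes on the whole real line, so that $\Delta(t)$ is stationary. A network started at time $0$ in any state has the same age from time $\tau$ on, and hence the same average AoI.

**Lemma 1** (cf. [8], [11]). *Almost surely $\Delta=\mathbb E[\tau]$. If there is a single source, then*
$$\tau=\min_{j\in[n]}(X_j+Y_j),\tag{1}$$
*where the $X_j$ and $Y_j$ are independent exponential variables of rates $\lambda_j$ and $\mu_j$.*

*Proof.* For $x>0$, we have $\Delta(x)\ge x$ exactly when no fresh update has been delivered by time $x$. By stationarity, $P[\Delta(0)\ge x]=P[\tau>x]$, so $\mathbb E[\Delta(0)]=\mathbb E[\tau]$. Independent Poisson processes are jointly ergodic under time shifts, so the ergodic theorem gives $\Delta=\mathbb E[\Delta(0)]$ almost surely.

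For a single source, let $X_j$ be the first arrival time at Server $j$ after $0$, and let $Y_j$ be the wait from then until its next tick. Arrivals during that wait only replace one fresh update by another. So Server $j$ makes its first fresh delivery at $X_j+Y_j$. ∎

## III. AoI in Homogeneous Networks

### A. Single Source

**Theorem 1** ([1, Theorem 1]). *For a homogeneous single-source LCFS network with $n$ servers and $\rho=\lambda/\mu$,*
$$\Delta=\frac1\mu\left[\frac1{n\rho}\sum_{k=1}^{n-1}\prod_{i=1}^{k}\frac{\rho(n-i+1)}{i+(n-i)\rho}+\frac1{n\rho}+\frac1{n^2}\prod_{i=1}^{n-1}\frac{\rho(n-i+1)}{i+(n-i)\rho}\right].\tag{2}$$

*Proof.* Until time $\tau$, count the servers that hold a fresh update. The count starts at $0$. At value $k$ it waits an exponential time of rate $d_k=(n-k)\lambda+k\mu$. It then rises to $k+1$ with probability $(n-k)\lambda/d_k$, and otherwise a fresh update is delivered. Adding the expected times spent at each value gives
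$$\Delta=\mathbb E[\tau]=\sum_{k=0}^n\frac1{d_k}\prod_{i=0}^{k-1}\frac{(n-i)\lambda}{d_i}=\frac1{n\lambda}\sum_{k=0}^n\prod_{i=1}^k\frac{(n-i+1)\lambda}{i\mu+(n-i)\lambda}.\tag{3}$$
Writing the terms $k=0$ and $k=n$ separately gives (2). ∎

### B. Multiple Sources

This subsection is not used later, and its reduction does not require homogeneity.

**Theorem 2.** *In an LCFS network with $m$ sources, $n$ servers and arbitrary positive rates, Source $i$ has the average AoI of the single-source network with rates*
$$\lambda_j',\ \mu_j'=\tfrac12\left(\lambda_j+\mu_j\pm\sqrt{(\lambda_j+\mu_j)^2-4\lambda_j^{(i)}\mu_j}\right).\tag{4}$$
*For a homogeneous network it is therefore given by (3) with $\lambda',\mu'$ in place of $\lambda,\mu$.*

*Proof.* The rates (4) are real and positive because $0<\lambda_j^{(i)}\le\lambda_j$. Fix $j$, and put $\alpha=\lambda_j^{(i)}$ and $\beta=\lambda_j-\alpha$. Server $j$ acquires a fresh update at rate $\alpha$. It then delivers one at rate $\mu_j$, or is taken over by another source at rate $\beta$ and starts again. The Laplace transform $\phi$ of its first fresh delivery time thus satisfies
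$$\phi(s)=\frac{\alpha}{s+\alpha}\cdot\frac{\mu_j+\beta\phi(s)}{s+\beta+\mu_j},\qquad\text{so}\qquad \phi(s)=\frac{\alpha\mu_j}{s^2+(\lambda_j+\mu_j)s+\alpha\mu_j}=\frac{\lambda_j'}{s+\lambda_j'}\cdot\frac{\mu_j'}{s+\mu_j'}.\tag{5}$$
The servers are independent, so $\tau$ has the law (1) with rates (4). Now apply Lemma 1. ∎

**Remark.** The recursion of [1, Theorem 2] also follows from Lemma 1. Take a homogeneous network with $m\ge2$, and let $g_k$ be the expected time before $\tau$ during which exactly $k$ servers hold a fresh update. Counting the one final delivery, and equating entries to and exits from $\{0,\dots,k-1\}$, gives
$$\mu\sum_{l=0}^n l g_l=1,\qquad 1+k\beta g_k=(n-k+1)\alpha g_{k-1}+\mu\sum_{l<k}l g_l\quad(k\in[n]).\tag{6}$$
Put $v_j=g_0+\dots+g_{j-1}$. Once $v_1,\dots,v_{j-1}$ are known, the second relation makes $g_{j-1},\dots,g_n$ affine in $v_j$ with positive slopes, and the first then determines $v_j$. Finally, $\frac1{n\mu}+\frac1n\sum_{j=1}^n v_j=\sum_k g_k=\Delta$. These are the steps of [1, Algorithm 1], whose printed Part 2 omits the factor $\alpha$.

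## IV. AoI in Heterogeneous Networks with One Source

### A. Overview

Now $m=1$, and the rates $\lambda_j,\mu_j>0$ are arbitrary. The SHS of [1] lists the servers in order of their latest arrivals and leads to a system $T\mathbf v=\boldsymbol\pi$ with $(n+1)!$ unknowns. We treat this system purely algebraically and compare it with Lemma 1.

### B. Notation and definitions

For $A\subseteq[n]$, write $\lambda_A=\sum_{j\in A}\lambda_j$ and $\mu_A=\sum_{j\in A}\mu_j$. Put $\Lambda=\lambda_{[n]}$ and $M=\mu_{[n]}$.

A *word* is a sequence of distinct servers, possibly empty. An *ordering* of $S\subseteq[n]$ is a word whose set of letters is $S$. We write $wa$ for the word $w$ followed by the letter $a$, and $u^-$ for the word $u$ without its first letter $u_1$.

For orderings $p,q$ of the same nonempty set, $p\to q$ means that moving the letter $q_1$ to the front of $p$ gives $q$. This includes $p=q$.

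For an ordering $q$ of $[n]$ and a set $A\subseteq\{0,\dots,n\}$, let $q[A]$ be the first element of $A\cup\{0\}$ in the list $(q_1,\dots,q_n,0)$. Here $0$ stands for the monitor.

### C. Main result

The unknowns are $v_{q,a}$, where $q$ is an ordering of $[n]$ and $0\le a\le n$. The equations of [1, Sec. IV-C] are
$$(\Lambda+M)\,v_{q,a}=\pi_q+\mathbf 1\{a\ne q_1\}\,\lambda_{q_1}\sum_{p\to q}v_{p,a}+\sum_{j=1}^n\mu_j\,v_{q,\,q[\{a,j\}]}.\tag{7}$$
Moving all unknowns to the left defines $T\mathbf v=\boldsymbol\pi$. In [1], $(\pi_q)$ is the stationary law of the ordering. Here it may be any probability distribution.

The first summation removes the orderings.

**Lemma 2.** *If $\mathbf v$ solves (7), then $y(A)=\sum_q v_{q,q[A]}$ satisfies*
$$(\lambda_A+\mu_{A^c})\,y(A)=1+\sum_{j\in A^c}\mu_j\,y(A\cup\{j\}),\qquad A\subseteq[n].\tag{8}$$

We turn to the algorithms. The *level* of $(q,a)$ is the number $r$ of letters that precede $a$ in $(q_1,\dots,q_n,0)$. A *block* consists of the pairs of a given level $r$ with given $q_{r+1},\dots,q_n$. It is indexed by the orderings of its *front set* $S=\{q_1,\dots,q_r\}$. On vectors indexed by these orderings, define
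$$(L_S\mathbf z)_q=\lambda_{q_1}\sum_{p\to q}z_p,\tag{9}$$
and let $L_\emptyset$ be the $1\times1$ zero matrix.

**Lemma 3.** *The diagonal block of $T$ with front set $S$ is $(\Lambda+\mu_S)I-L_S$. All other nonzero entries in its rows are negative and lie in columns of lower level.*

**Algorithm A** ([1, Algorithm 2]). Visit the blocks in order of increasing level. In each block, move the unknowns already found to the right-hand side, and solve the block by Algorithm B. Return $\sum_q v_{q,0}$.

In the printed listing, the update of the right-hand side has a plus sign and covers only the current level. It must subtract the solved terms from all remaining equations, as the appendix and examples of [1] do. This is our only correction to the two algorithms.

Algorithm B solves a system $(\gamma I-L_S)\mathbf z=\mathbf c$. For a word $u$ over $S$, let $Z(u)$ and $C(u)$ be the sums of $z_q$ and $c_q$ over the orderings $q$ that begin with $u$. Let $E(u)$ be the sum of the corresponding equations. For $S\neq\emptyset$, the original unknowns and equations are the $Z(u)$ and $E(u)$ with $u$ of length $|S|-1$. Below, $b$ denotes the least letter of $S$ not in $w$, and $a$ ranges over the letters of $S$ not in $w$.

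**Algorithm B** ([1, Algorithm 3]).

1. *Forward path.* For $k=|S|-2,\dots,0$ and each word $w$ of length $k$, replace the unknown $Z(wb)$ by $Z(w)=\sum_aZ(wa)$, and the equation $E(wb)$ by $E(w)=\sum_aE(wa)$. Set aside the unknowns $Z(wa)$ and equations $E(wa)$ with $a\ne b$.
2. Solve $E(\emptyset)$ for $Z(\emptyset)$.
3. *Backward path.* For $k=0,\dots,|S|-2$ and each $k$-element set $R\subseteq S$, let $w$ range over the orderings of $R$. For each $a\ne b$, solve the equations $E(wa)$ for the unknowns $Z(wa)$ by a recursive call. Then set $Z(wb)=Z(w)-\sum_{a\ne b}Z(wa)$.

If $|S|\le1$, only Step 2 is performed. This listing differs from that of [1] only in its labels. There a word is named by the ordering that completes it in increasing order, so $w$ and $wb$ share a name. Iteration $j$ there is $k=|S|-j-1$ here, and its column and row operations are the two replacements in Step 1.

The second summation gives every equation that the algorithm meets.

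**Lemma 4.** *Let $\gamma>\lambda_S$. Then $\gamma I-L_S$ has a non-negative inverse. The equation $E(\emptyset)$ is*
$$(\gamma-\lambda_S)Z(\emptyset)=C(\emptyset).\tag{10}$$
*If $u=wa$ and $w$ is an ordering of $R$, then $E(u)$ is*
$$\big[(\gamma I-L_R)\,Z(\,\cdot\,a)\big]_w=C(u)+\lambda_{u_1}Z(u^-),\tag{11}$$
*where $Z(\,\cdot\,a)$ is the vector of the $Z(w'a)$ over orderings $w'$ of $R$. Algorithm B is well defined and returns $(\gamma I-L_S)^{-1}\mathbf c$.*

Taking $(\pi_q)$ to be the stationary law in the next statement gives [1, Theorem 4].

**Theorem 3.** *Consider a single-source LCFS network with $n\ge1$ servers and arbitrary positive rates, and let $(\pi_q)$ be any probability distribution on the orderings of $[n]$. Then $T\mathbf v=\boldsymbol\pi$ has a unique solution. This solution is non-negative, it is computed by Algorithms A and B, and*
$$\Delta=\sum_q v_{q,0}.$$

### D. The case of two servers

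Since $\Delta=y(\emptyset)$, the age alone can be read from the $2^n$ equations (8). For $n=2$ they give
$$y(\{1,2\})=\frac1\Lambda,\qquad y(\{1\})=\frac1\Lambda\Big(1+\frac{\lambda_2}{\lambda_1+\mu_2}\Big),\qquad y(\{2\})=\frac1\Lambda\Big(1+\frac{\lambda_1}{\lambda_2+\mu_1}\Big).$$
Hence
$$\Delta=\frac1M+\frac1\Lambda+\frac1{M\Lambda}\Big(\frac{\mu_1\lambda_2}{\lambda_1+\mu_2}+\frac{\mu_2\lambda_1}{\lambda_2+\mu_1}\Big),$$
in agreement with [1, Theorem 5].

## V. Conclusion

With Poisson arrivals, exponential service and preemption, the average AoI is the mean time to the first fresh delivery. The order of the updates held by the servers does not affect that time. This explains the closed form for identical servers, and why the system of [1] collapses to a recursion over sets. The elimination algorithm of [1] amounts to computing prefix sums of the solution in order of increasing length.

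## Appendix

*Proof of Lemma 2.* Take $a=q[A]$ in (7) and sum over $q$. The left side becomes $(\Lambda+M)y(A)$, and the $\pi_q$ sum to $1$.

In the second term on the right, the pairs $p\to q$ correspond one-to-one to the pairs $(p,j)$, where $j=q_1$ is the letter moved. The condition $q[A]\ne q_1$ says that $j\notin A$. Moving such a letter does not change the first element of $A\cup\{0\}$, so $q[A]=p[A]$. This term therefore sums to $\lambda_{A^c}\,y(A)$.

In the last term, the earlier of $q[A]$ and $j$ is $q[A\cup\{j\}]$. Hence
$$(\Lambda+M)\,y(A)=1+\lambda_{A^c}\,y(A)+\sum_{j=1}^n\mu_j\,y(A\cup\{j\}),$$
which rearranges to (8). ∎

*Proof of Lemma 3.* Fix a row $(q,a)$ with level $r$ and front set $S$. In the last sum of (7), each $j\in S$ contributes $v_{q,j}$, which has lower level. Each $j\notin S$ contributes $v_{q,a}$ itself, and cancelling these terms leaves $\Lambda+\mu_S$ on the left.

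The sum over $p\to q$ is absent if $r=0$. Otherwise each such $p$ arises by inserting $q_1$ somewhere into $q_2\dots q_n$. If $q_1$ is inserted ahead of $a$, then $(p,a)$ lies in the same block, and these terms form $L_S$. If it is inserted behind $a$, then $(p,a)$ has level $r-1$. All the lower-level terms have positive coefficients on the right of (7), and so negative coefficients in $T$. ∎

*Proof of Lemma 4.* Column $p$ of $L_S$ has one entry $\lambda_j$ for each letter $j\in S$ that can be moved to the front. So $L_S\ge0$, and all its column sums equal $\lambda_S<\gamma$. This gives (10), and shows that $\sum_{k\ge0}L_S^k/\gamma^{k+1}$ converges to a non-negative inverse of $\gamma I-L_S$.

Next, sum $(L_S\mathbf z)_q$ over the orderings $q$ that begin with $u=wa$. The result is $\lambda_{u_1}\sum z_p$, taken over those $p$ that begin with $u^-$ once $u_1$ is deleted. If $w$ is empty, every $p$ qualifies, and the result is $\lambda_{u_1}Z(\emptyset)$. Otherwise there are two cases.

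- If $u_1$ comes after $a$ in $p$, the condition says that $p$ begins with $u^-$. These $p$ contribute $\lambda_{u_1}Z(u^-)$.
- If $u_1$ comes before $a$, it says that $p$ begins with $w'a$ for some $w'\to w$. These $p$ contribute $[L_RZ(\,\cdot\,a)]_w$.

This proves (11).

By (10) and (11), the equations of the words of length $k$ can be written in the prefix sums of length $k$ alone, since shorter prefix sums are sums of these. So the equations kept at each stage of Step 1 involve only the unknowns kept, and Step 2 finds $Z(\emptyset)$. In round $k$ of Step 3, the word $u^-$ has length $k$, so the right side of (11) is already known. The recursive call has matrix $\gamma I-L_R$ with $|R|<|S|$ and $\gamma>\lambda_R$, and is correct by induction on $|S|$. The subtraction then supplies the remaining prefix sums of length $k+1$. The last round yields $\mathbf z$. ∎

*Proof of Theorem 3.* We have $\Lambda+\mu_S>\lambda_S$ for every $S$. By Lemmas 3 and 4, $T$ is block triangular, its diagonal blocks have non-negative inverses, and its other blocks are non-positive. So the system has a unique solution, which is non-negative and is found by forward substitution. Algorithm A is this substitution, and Algorithm B solves each block by Lemma 4.

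It remains to identify the age. In (1), regard $X_j+Y_j$ as two consecutive stages, with $Y_j$ run first. Let $A$ be the set of indices that have reached their second stage. Each $j\notin A$ joins $A$ at rate $\mu_j$, and the minimum in (1) is attained at rate $\lambda_A$. Conditioning on the first event shows that the expected remaining time from $A$ satisfies (8). That recursion has only one solution, by downward induction on $|A|$. Lemmas 1 and 2 now give
$$\Delta=\mathbb E[\tau]=y(\emptyset)=\sum_qv_{q,0}.\qquad∎$$
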